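\documentclass{siamltex}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence and divergence of alternating spectral stepsizes on strictly convex quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral PALM algorithm (sPALM), introduced for matrix and tensor-train Dictionary Learning, gives each block of variables its own Barzilai-Borwein stepsize. With one block, these stepsizes converge on every strictly convex quadratic without a line search. We determine all block sizes for which this property survives alternation: one block, two blocks one of which is scalar, or scalar blocks only. We then quantify the admissible coupling. If the diagonal blocks of the Hessian have condition number at most $\kappa$, a normalized coupling below $1/(27\kappa)$ ensures linear convergence in every dimension. With four blocks and large $\kappa$, a coupling below $7/\kappa$ can cause divergence on an open set. Finally, we show that backtracking can turn this instability into stagnation on very well conditioned problems.
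\end{abstract}

\begin{keywords}
Spectral gradient method, Alternating minimization, PALM, Line search, Lyapunov function
\end{keywords}

\begin{AMS}
65K05, 65F10, 90C20.
\end{AMS}

\section{Introduction}
Matrix and tensor factorizations are commonly computed by updating one factor at a time. In the Proximal Alternating Linearized Minimization (PALM) algorithm \cite{BST}, each update is a proximal gradient step whose length is set by a partial Lipschitz constant. To obtain longer steps, Brandoni, Porcelli and Simoncini \cite{BPS} proposed sPALM, where each block uses a Barzilai-Borwein (BB) stepsize \cite{BB} computed at its previous update. They applied it to Dictionary Learning (DL), with two blocks in the matrix formulation and at least four in the Tensor-Train (TT) formulation. Their convergence proof rests on monotone backtracking, whereas the expected speed-up is motivated by the behavior of the plain BB method on strictly convex quadratics.

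For one block that behavior is well understood. Raydan \cite{Ray} proved convergence without any line search, and Dai and Liao \cite{DL} proved that it is R-linear. Extensions cover other delayed stepsizes \cite{Dai,FMMR} and Hilbert spaces \cite{AK}. Li and Sun \cite{LS} obtained the rate $1-1/\kappa$, with a bound on the constant that is exponential in the dimension. Yang and Yuan found the sharp asymptotic rate \cite{YY1} and a Lyapunov function built on the two extreme spectral components \cite{YY2}. The method is known to cycle in the presence of box constraints \cite{DF} and on some nonquadratic objectives \cite{BDH}. Among block methods, \cite{Bon} uses BB steps inside the block subproblems, and \cite{PY} optimizes constant stepsizes for two blocks.

We ask whether Raydan's theorem survives alternation. To our knowledge this has not been investigated. The difficulty is that the other blocks move between the computation of a stepsize and its use. A tiny gradient in a flat direction may then select a long step, which is applied to a large gradient in a stiff direction.

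We prove convergence in three situations: all diagonal blocks of the Hessian have condition number below $2$; there are two blocks and one is perfectly conditioned; or the coupling is below $1/(27\kappa)$, where $\kappa$ bounds the block condition numbers. We then show that the number $2$, the perfect conditioning and the order $1/\kappa$ cannot be improved. In each case divergence occurs on an open set of problems and starting points. These results yield a complete classification in terms of block sizes. They also have a consequence for sPALM with backtracking: with the parameters of \cite{BPS}, it can need more than $7000$ sweeps to gain a digit that PALM gains in $18$.

Section~\ref{sec:it} defines the iteration and Section~\ref{sec:conv} proves the convergence results. The divergent examples and the classification are in Section~\ref{sec:div}. Backtracking is treated in Section~\ref{sec:bt}, and Section~\ref{sec:concl} lists what remains open.

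\subsection*{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For a symmetric positive definite matrix $A$ we set $\|x\|_A^2=x^TAx$, and $\lambda_{\min}(A)$, $\lambda_{\max}(A)$ are its extreme eigenvalues.

\section{The spectral PALM iteration on quadratic problems}\label{sec:it}
After a translation, a strictly convex quadratic in $p$ blocks has the form
\[
H(z)=\tfrac12 z^TQz,\qquad z=(x_1,\dots,x_p),\quad x_i\in\mathbb R^{n_i},
\]
with $Q=[Q_{ij}]$ symmetric positive definite. Let $A_i=Q_{ii}$ and
\[
\kappa_i=\frac{\lambda_{\max}(A_i)}{\lambda_{\min}(A_i)},\qquad
\gamma_{ij}=\|A_i^{-1/2}Q_{ij}A_j^{-1/2}\|\quad(i\ne j),\qquad \gamma_{ii}=0 .
\]
We call $\max_i\sum_j\gamma_{ij}$ the \emph{coupling}, and we denote by $\chi$ the spectral radius of the matrix $\Gamma=[\kappa_i\gamma_{ij}]$. Thus $\chi$ is at most $\max_i\kappa_i$ times the coupling, and $\chi=\gamma_{12}\sqrt{\kappa_1\kappa_2}$ for two blocks.

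In sPALM the secant pair of a block is formed with the other blocks held fixed. Here it equals $(s,A_is)$, with $s$ parallel to the partial gradient $g$. The two BB values are therefore
\[
\alpha_i^{BB1}(g)=\frac{g^Tg}{g^TA_ig}\ \ge\ \alpha_i^{BB2}(g)=\frac{g^TA_ig}{g^TA_i^2g}.
\]
Both lie in $I_i=[1/\lambda_{\max}(A_i),1/\lambda_{\min}(A_i)]$. Removing backtracking and stepsize safeguards from sPALM gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{sPALM without backtracking\label{alg}}
\begin{algorithmic}[1]
\STATE {\bf Input}: $z_0$ and $\alpha_{0,1},\dots,\alpha_{0,p}>0$
\FOR{$k=0,1,\dots$ and, for each $k$, $i=1,\dots,p$}
\STATE $g_{k,i}=\sum_{j<i}Q_{ij}x_{k+1,j}+\sum_{j\ge i}Q_{ij}x_{k,j}$
\STATE $x_{k+1,i}=x_{k,i}-\alpha_{k,i}g_{k,i}$
\STATE Choose $\alpha_{k+1,i}\in[\alpha_i^{BB2}(g_{k,i}),\alpha_i^{BB1}(g_{k,i})]$, or any value in $I_i$ if $g_{k,i}=0$
\ENDFOR
\end{algorithmic}
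\end{algorithm}

One block update is a \emph{visit}, and $p$ consecutive visits form a \emph{sweep}. Any way of making the choice in line 5 is a \emph{spectral rule}. The \emph{long rule} always takes BB1. The \emph{alternating rule}, used in \cite{BPS}, takes BB1 for odd $k$ and BB2 for even $k$.

\section{Convergence analysis}\label{sec:conv}
Each block runs the BB method towards a minimizer that is moved by the other blocks. We need to bound its response to this motion, with the right dependence on $\kappa_i$ and no dependence on $n_i$. The following inequality absorbs the delay in the stepsize.

\begin{lemma}\label{lem:curv}
Let $A$ be symmetric positive definite, $\alpha,\beta>0$ and $\hat r=(I-\alpha A)r$. If $\beta\, r^TA^3r\le r^TA^2r$, then
\[
\beta^2\|\hat r\|_A^2\le\beta\|\hat r\|^2+\tfrac14\alpha^2\|r\|_A^2 .
\]
\end{lemma}
\begin{proof}
Take $A={\rm diag}(\lambda_j)$ and set $\omega_j=r_j^2/\lambda_j$, $t_j=\beta\lambda_j$, $a=\alpha/\beta$. The hypothesis reads $\sum_j\omega_jt_j^3(t_j-1)\le0$, and the claim reads
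\[
\sum_j\omega_j\phi(t_j)\le\tfrac14\sum_j\omega_ja^2t_j^2,\qquad \phi(t)=t(t-1)(1-at)^2 .
\]
It suffices to find $m\ge0$ with $\phi(t)-mt^3(t-1)\le a^2t^2/4$ for all $t>0$. If $a<1/2$, then
\[
\phi(t)-(1-a)^2t^3(t-1)=-t(t-1)^2\bigl(1+(1-2a)t\bigr)\le0 .
\]
If $a\ge1/2$, then $\phi(t)-a^2t^3(t-1)=t(1-t)(2at-1)$. This is nonpositive for $t\ge1$. For $t<1$ it is at most $\frac14\max\{2at-1,0\}\le a^2t^2/4$.
\end{proof}

Our Lyapunov function adds the squared length of the last step to the squared error, as in \cite{MM}. Here both are measured in the norm of $A^{-1}$.

\begin{proposition}\label{prop:iss}
Let $A$ be symmetric with $\lambda_{\min}(A)=1$, let $\{w_k\}$ be any sequence of vectors, and let
\[
x_{k+1}=x_k-\alpha_kAr_k,\qquad r_k=x_k+w_k,\qquad\alpha_k>0 .
\]
Assume that $\alpha_k\le1$ and $\alpha_k\,r_{k-1}^TA^3r_{k-1}\le r_{k-1}^TA^2r_{k-1}$ for $k\ge1$. Set
\[
V_k=x_k^TA^{-1}x_k+\tfrac12\alpha_{k-1}^2\|r_{k-1}\|_A^2,\qquad W_k=\max\{\|w_{k-1}\|_A,\|w_k\|_A\}.
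\]
Then, for $k\ge1$,
\begin{equation}\label{eq:iss}
V_{k+1}\le\Bigl(1-\frac{\alpha_k}7\Bigr)V_k+\frac{\alpha_k}7(27W_k)^2 .
\end{equation}
\end{proposition}
\begin{proof}
Write $N_k=x_k^TA^{-1}x_k$, $P_k=\alpha_k^2\|r_k\|_A^2$, $E=\|x_k\|$ and $W=W_k$. Since $\|\cdot\|\le\|\cdot\|_A$,
\[
N_{k+1}=N_k-2\alpha_kx_k^Tr_k+P_k\le N_k-2\alpha_k(E^2-EW)+P_k .
\]
The vector $\hat r=(I-\alpha_{k-1}A)r_{k-1}=x_k+w_{k-1}$ satisfies $\|\hat r\|\le E+W$ and $\|r_k-\hat r\|_A\le2W$. Using $(a+b)^2\le\frac87a^2+8b^2$, Lemma~\ref{lem:curv} and $\alpha_k\le1$, we get
\[
P_k\le\tfrac87\alpha_k(E+W)^2+\tfrac27P_{k-1}+32\alpha_kW^2 .
\]
Hence
\[
V_{k+1}=N_{k+1}+\tfrac12P_k\le N_k+\tfrac37P_{k-1}+\frac{\alpha_k}7\bigl(-2E^2+38EW+348W^2\bigr).
\]
The last bracket is at most $-E^2+709W^2\le-N_k+(27W)^2$, and $\frac37\le\frac12(1-\alpha_k/7)$. This proves (\ref{eq:iss}).
\end{proof}

\begin{theorem}\label{thm:conv}
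Algorithm~\ref{alg} converges R-linearly to the minimizer, for every spectral rule and every input, in each of the following cases:
\begin{enumerate}
\item[(i)] $\kappa_i<2$ for all $i$;
\item[(ii)] $p=2$ and $\min\{\kappa_1,\kappa_2\}=1$;
\item[(iii)] $\chi<1/27$.
\end{enumerate}
In case (iii), $H(z_k)=O(q^k)$ with $q=1-(1-\vartheta)/(7\max_i\kappa_i)$, for any $\vartheta\in(27\chi,1)$.
\end{theorem}
\begin{proof}
Recall that $\alpha_{k,i}\in I_i$ for $k\ge1$.

(i) This is the usual descent argument. For $k\ge1$, a step $s$ in block $i$ decreases $H$ by at least $(\lambda_{\min}(A_i)-\lambda_{\max}(A_i)/2)\|s\|^2$. Moreover,
\begin{equation}\label{eq:grad}
\nabla_iH(z_k)=-\alpha_{k,i}^{-1}(x_{k+1,i}-x_{k,i})-\sum_{j<i}Q_{ij}(x_{k+1,j}-x_{k,j}).
\end{equation}
A sweep therefore decreases $H$ by at least a fixed multiple of $\|\nabla H(z_k)\|^2$, and hence of $H(z_k)$.

(ii) Up to shifting the sweeps by one visit, assume $\kappa_2=1$. For $k\ge1$ the second block is minimized exactly. Thus $g_{k,1}=Sx_{k,1}$ for $k\ge2$, where $S=A_1-Q_{12}A_2^{-1}Q_{21}$. Since $0\prec S\preceq A_1$, the BB1 value for $A_1$ does not exceed the BB1 value for $S$. Rescale so that $\lambda_{\min}(S)=1$, and apply Proposition~\ref{prop:iss} with $A=S$ and $w_k=0$. The stepsizes are bounded away from zero, so $V_k$ decays geometrically.

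(iii) Rescaling each block by a scalar, we may assume $\lambda_{\min}(A_i)=1$. Write $g_{k,i}=A_i(x_{k,i}+w_{k,i})$. Proposition~\ref{prop:iss} applies to each block, with quantities $V_{k,i}$ and $W_{k,i}$, and
\[
\|x_{k,i}\|_{A_i}^2\le\kappa_i^2V_{k,i},\qquad
\|w_{k,i}\|_{A_i}\le\sum_{j<i}\gamma_{ij}\|x_{k+1,j}\|_{A_j}+\sum_{j>i}\gamma_{ij}\|x_{k,j}\|_{A_j}.
\]
The vector $c=(\vartheta I-27\Gamma)^{-1}(1,\dots,1)^T$ is positive and satisfies $27\Gamma c\le\vartheta c$. Choose $M$ such that
\begin{equation}\label{eq:ind}
\kappa_i^2V_{k,i}\le c_i^2Mq^k
\end{equation}
for $k=1,2$ and all $i$. We prove (\ref{eq:ind}) in general by induction in the order of the visits. At visit $(k,i)$ with $k\ge2$, the bounds already obtained give
\[
(27\kappa_iW_{k,i})^2\le\vartheta^2c_i^2Mq^{k-1}\le\vartheta c_i^2Mq^k,
\]
because $q\ge\vartheta$. By (\ref{eq:iss}) and $\alpha_{k,i}\ge1/\kappa_i$,
\[
\kappa_i^2V_{k+1,i}\le\bigl(1-\alpha_{k,i}(1-\vartheta)/7\bigr)c_i^2Mq^k\le c_i^2Mq^{k+1},
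\]
which completes the induction.
\end{proof}

\begin{remark}
{\rm The last step is a small-gain argument, standard in control theory \cite{DRW}. After the reduction to $S$, case (ii) is a one-block statement of the type treated in \cite{Dai}.}
\end{remark}

\section{Divergence of the alternating iteration}\label{sec:div}
A \emph{state} is a pair $(z,\alpha)$, where $\alpha$ lists the stepsizes to be used at the next visit to each block. A \emph{cycle} is a run of $N$ sweeps, with all partial gradients nonzero, that leads from $(z,\alpha)$ to $(\Lambda z,\alpha)$. The real number $\Lambda\ne0$ is its \emph{multiplier}.

We call a cycle \emph{robust} if the following holds for every tolerance. For all Hessians and starting states close enough to those of the cycle, each successive group of $N$ sweeps multiplies $H$ by a factor within that tolerance of $\Lambda^2$. If there is a robust cycle with $|\Lambda|>1$, we say that Algorithm~\ref{alg} \emph{diverges robustly}. In that case $\|z_k\|\to\infty$ geometrically for an open set of Hessians and inputs.

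Let $[z]$ denote the line spanned by $z$. For the long or alternating rule and even $N$, the $N$ sweeps induce a \emph{return map} on the pairs $([z],\alpha)$, smooth near the cycle. The cycle is \emph{attracting} if the Jacobian of this map has spectral radius below one. This property does not depend on the visit at which the cycle starts.

\begin{lemma}\label{lem:rob}
(a) An attracting cycle is robust for its rule.

(b) Suppose that each partial gradient along a cycle is an eigenvector of the corresponding $A_i$. Let $M$ be the linear map given by the $N$ sweeps with the stepsizes frozen at their values on the cycle. If $\Lambda$ is a simple eigenvalue of $M$, larger in modulus than all the others, then the cycle is robust for all spectral rules simultaneously.
\end{lemma}
\begin{proof}
By continuity of the growth factor, it suffices to find arbitrarily small neighborhoods of $([z],\alpha)$ that are mapped into themselves for all nearby $Q$.

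(a) In a suitable norm, the return map sends every small ball about the fixed point into a strictly smaller ball. This persists under small changes of $Q$.

(b) In a suitable norm on a chart at $[z]$, the map induced by $M$ contracts the distance to $[z]$ by a factor $\vartheta<1$. Perturb $[z]$ by at most $\epsilon$, the stepsizes by at most $\epsilon^{3/2}$, and $Q$ by at most $\epsilon^2$. At an eigenvector, the two BB values coincide and have zero derivative with respect to $g$. By induction over the visits, each gradient is within $O(\epsilon)$ of its value on the cycle, and each new stepsize is within $O(\epsilon^2)$ of its value. The final distance to $[z]$ is thus at most $\vartheta\epsilon+O(\epsilon^{3/2})$. For small $\epsilon$ both initial bounds are reproduced.
\end{proof}

\subsection{Three and four blocks}
Let all diagonal blocks equal $A={\rm diag}(1,1/\kappa)$. Let $Q_{i,i+d}=A^{1/2}K_dA^{1/2}$ for $0<d<p$, with indices modulo $p$ and $K_{p-d}=K_d^T$. Then $\gamma_{i,i+d}=\|K_d\|$. Number the visits by $\nu=0,1,\dots$. Let $\rho_\nu$ be the partial gradient multiplied by $A^{-1/2}$, and $s_\nu$ the step multiplied by $A^{1/2}$. Then
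\begin{equation}\label{eq:rec}
s_\nu=-\alpha_\nu A\rho_\nu,\qquad \rho_{\nu+p}=\rho_\nu+s_\nu+\sum_{d=1}^{p-1}K_ds_{\nu+d}.
\end{equation}
We freeze $\alpha_\nu=\kappa$ when $\nu$ is a multiple of $p-1$, and $\alpha_\nu=1$ otherwise.

For positive definite $Q$, the linear map $z_0\mapsto(\rho_0,\dots,\rho_{p-1})$ is injective, hence bijective. Runs with the frozen stepsizes thus correspond exactly to solutions of (\ref{eq:rec}). Let $\Sigma$ be the shift by $p-1$ visits on the space of solutions. The map given by $p-1$ sweeps is similar to $\Sigma^p$.

We seek a solution with $s_{\nu+p-1}=\mu s_\nu$ and all steps nonzero. We require $s_\nu$ to lie on the second axis when $\nu+1$ is a multiple of $p-1$, and on the first axis otherwise. Every spectral rule then returns exactly the frozen value $\alpha_{\nu+p}$. By Lemma~\ref{lem:rob}(b), this gives a robust cycle with multiplier $\mu^p$ whenever $\mu$ is a simple, strictly dominant eigenvalue of $\Sigma$.

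\begin{theorem}\label{thm:three}
For every $\kappa>2$ there is a problem with block sizes $(2,2,2)$ and $\kappa_i=\kappa$ on which Algorithm~\ref{alg} diverges robustly for all spectral rules.
\end{theorem}
\begin{proof}
For later use, let $\kappa>1$. Take $p=3$ and
\[
K_1=K_2^T=\begin{bmatrix}c&e\\ e'&0\end{bmatrix},\qquad s_0=(1,0),\quad s_1=(0,\sigma),
\]
so that $\rho_0=(-1/\kappa,0)$ and $\rho_1=(0,-\kappa\sigma)$. For $\nu=0,1$, recurrence (\ref{eq:rec}) reads
\[
1-\frac1\kappa+\sigma e+\mu c=0,\quad e=-\kappa\sigma,\quad c+\sigma e'=-\frac\mu\kappa,\quad \mu e'=(\kappa-1)\sigma .
\]
The last three equations define $e,e',c$, and the first becomes
\begin{equation}\label{eq:mu}
\mu^2=\kappa-1-\kappa(2\kappa-1)\sigma^2 .
\end{equation}
We take the negative root. At $\sigma=0$ we have $c=m/\kappa\le1/2$, where $m=\sqrt{\kappa-1}$. The eigenvalues of $Q$ are then $1-c$, $1+2c$ and $1/\kappa$, so $Q$ is positive definite for small $\sigma$.

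At $\sigma=0$ the two components of (\ref{eq:rec}) decouple. The second component of any solution eventually vanishes, since a stepsize $\kappa$ annihilates it. Let $a_j,b_j$ be the first components of $s_{2j},s_{2j+1}$. For $j\ge1$, using $\kappa c^2=1-1/\kappa$,
\begin{align*}
a_{j+1}&=-\kappa c(a_j+b_j),\\
b_{j+1}&=-(1-1/\kappa)a_j-c(b_j+a_{j+1})=(\kappa c^2-c)b_j .
\end{align*}
The nonzero eigenvalues of $\Sigma$, with multiplicities, are therefore among $-m$ and $m(m-1)/(1+m^2)$. Hence $\mu=-m$ is simple and strictly dominant. This persists for small $\sigma\ne0$, and $|\mu|>1$ if $\kappa>2$.
\end{proof}

With four blocks, the number that occurs in the basic TT formulation of \cite{BPS}, the order $1/\kappa$ in Theorem~\ref{thm:conv}(iii) is attained.

\begin{theorem}\label{thm:four}
For every sufficiently large $\kappa$ there is a problem with block sizes $(2,2,2,2)$, $\kappa_i=\kappa$ and coupling below $7/\kappa$ on which Algorithm~\ref{alg} diverges robustly for all spectral rules.
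\end{theorem}
\begin{proof}
Take $p=4$, $c_3=c_1$ and
\[
K_d=\begin{bmatrix}c_d&e_{4-d}\\ e_d&0\end{bmatrix},\qquad s_0=(1,0),\quad s_1=(-\tfrac12,0),\quad s_2=(0,\sigma).
\]
For $\nu=0,1,2$ respectively, the two components of (\ref{eq:rec}) read
\begin{align*}
1-1/\kappa+(\mu-\tfrac12)c_1+\sigma e_2&=\mu/2, & e_1-2\mu e_3&=0,\\
c_2-c_1/2+\sigma e_3/\mu&=0, & e_2-e_3/2&=-\kappa\sigma,\\
c_1-c_2/2+\sigma e_1&=-\mu/\kappa, & e_1-e_2/2&=(\kappa-1)\sigma/\mu .
\end{align*}
Fix a large $\kappa$. For $\mu>1$ the right-hand system is nonsingular and gives $e_d=O(\sigma)$, smoothly in $(\mu,\sigma)$. The last two equations on the left give $c_1=-4\mu/(3\kappa)+O(\sigma^2)$ and $c_2=c_1/2+O(\sigma^2)$. The remaining equation is
\[
\frac\mu2+\frac{4\mu}{3\kappa}\Bigl(\mu-\frac12\Bigr)=1-\frac1\kappa+O(\sigma^2).
\]
At $\sigma=0$ it has a simple root $\mu\in(1,2)$, which tends to $2$ as $\kappa\to\infty$. The root persists for small $\sigma$. At $\sigma=0$ the coupling equals $2|c_1|+|c_2|=10\mu/(3\kappa)<7/\kappa$, and in particular $Q$ is positive definite.

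It remains to check dominance at $\sigma=0$. The second components again vanish eventually. The first components $a_j,b_j,d_j$ of $s_{3j},s_{3j+1},s_{3j+2}$ satisfy, for $j\ge1$,
\begin{align*}
a_{j+1}&=-\kappa\bigl(c_1(a_j+d_j)+c_2b_j\bigr),\\
b_{j+1}&=-(1-1/\kappa)a_j-c_1(b_j+a_{j+1})-c_2d_j,\\
d_{j+1}&=-c_1(d_j+b_{j+1})-c_2a_{j+1}.
\end{align*}
As $\kappa\to\infty$ this map tends to $(a,b,d)\mapsto(\frac83(a+d)+\frac43b,-a,0)$, whose eigenvalues are $2$, $2/3$ and $0$. Thus $\mu$ is simple and strictly dominant for large $\kappa$. All these properties persist for small $\sigma\ne0$.
\end{proof}

\subsection{One ill-conditioned block}
We now show that Theorem~\ref{thm:conv}(ii) extends neither to a nearly perfectly conditioned second block nor to three blocks. We first construct a cycle with prescribed stepsizes in a scalar variable, and then add a flat direction that generates them. Consider
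\[
H_0(u,y)=\tfrac12u^2+\gamma u\,b^Ty+\tfrac12y^TCy,\qquad u\in\mathbb R,\quad y=\gamma v\in\mathbb R^2,
\]
with $C$ positive definite and $b=b(\theta)$ smooth in a real parameter. The vector $y$ is either one block or two scalar blocks, updated with the long or the alternating rule. In terms of $v$, these updates use the gradient $q=Cv+ub$. For $u$ we prescribe the stepsizes $1,\dots,1,\kappa$ with an even period $T$, where $\kappa=1/(\varepsilon\gamma^2)$.

Starting just after a stepsize $\kappa$, we alternate $T$ updates of $v$, with increments $t_1,\dots,t_T$, and $T$ visits to $u$. Let $F_1$ be the gradient in $u$ at the first visit. A unit stepsize annihilates this gradient, so at visit $j\ge2$ it equals $\gamma^2F_j$, with $F_j=b^Tt_j$. The last visit changes $u$ by $-F_T/\varepsilon$. Multiplying the final point by $\varepsilon$ shows that the return map extends smoothly to $\varepsilon=0$ and to $\gamma=0$, provided that $F_T$ and the partial gradients in $v$ are nonzero. For $\varepsilon=0$ it sends $[(u,v)]$ to $[(1,0)]$.

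\begin{lemma}\label{lem:lift}
Let $\gamma_0\ge0$. Suppose that at $(\varepsilon,\gamma,\theta)=(0,\gamma_0,\theta_0)$ this smooth return map has a fixed point with nilpotent Jacobian, and that
\begin{enumerate}
\item[(a)] $\gamma_0^2b^TC^{-1}b<1$ and $t_1+\dots+t_{T-1}\ne0$;
\item[(b)] $F_j\ne0$ for $j\ne T-1$;
\item[(c)] $F_{T-1}$, evaluated at the fixed point belonging to $\theta$, has a simple zero at $\theta_0$.
\end{enumerate}
Then for all positive $(\varepsilon,\gamma)$ near $(0,\gamma_0)$ there are a vector $\ell$, an arbitrarily small $\eta\ne0$ and a value $\theta$ near $\theta_0$ such that
\[
H=H_0+\frac{\xi^2}{2\kappa}+\eta\,\xi\,\ell^Tv
\]
is strictly convex and Algorithm~\ref{alg}, with first block $(u,\xi)$, diverges robustly.
\end{lemma}
\begin{proof}
By the implicit function theorem, the fixed point persists, and $\theta$ can be adjusted so that $F_{T-1}$ still has a simple zero. The fixed point is attracting, with multiplier $-F_T/\varepsilon+O(1)$ when we normalize $u=1$. Fix $(\varepsilon,\gamma)$. Since $1/\kappa$ is small, (a) gives
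\[
\ell:=\sum_{j=1}^{T-1}(1-1/\kappa)^{T-1-j}\,t_j\ne0 .
\]
Put $\xi=\eta\zeta$. The gradient in $\xi$ is $\eta h$, with $h=\zeta/\kappa+\ell^Tv$. A visit changes $\zeta$ by $-\alpha h$, and $q$ acquires the term $\eta^2\zeta\ell/\gamma^2$.

Keep the stepsize $\kappa$ prescribed at visit $T$, but compute the other stepsizes of the first block by the rule. By (b), they come from gradients with nonzero $u$-component, so they are smooth in $\eta$ and equal $1$ at $\eta=0$. At $\eta=0$ the variable $\zeta$ does not affect $(u,v)$, and its initial value is erased at visit $T$, which sets $h=0$. The enlarged return map therefore has a fixed point whose Jacobian has the previous eigenvalues and additional zeros. On this cycle, $h=\|\ell\|^2\ne0$ at visit $T-1$.

For small $\eta\ne0$ this attracting cycle persists, and we adjust $\theta$ once more so that the $u$-gradient vanishes at visit $T-1$. The gradient of the first block is then $(0,\eta h)\neq0$, an eigenvector with eigenvalue $1/\kappa$. There the rule returns $\kappa$, with zero derivative. Algorithm~\ref{alg} thus has the same cycle and the same Jacobian, and Lemma~\ref{lem:rob}(a) applies. Strict convexity follows from (a).
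\end{proof}

\begin{theorem}\label{thm:two}
Consider the long or the alternating rule.
\begin{enumerate}
\item[(i)] For every $\lambda>1$ there is a constant $C_\lambda$ such that, for all sufficiently large $\kappa$, Algorithm~\ref{alg} diverges robustly on a problem with block sizes $(2,2)$, $\kappa_1=\kappa$, $\kappa_2=\lambda$ and $\chi\le C_\lambda$.
\item[(ii)] Algorithm~\ref{alg} diverges robustly on a problem with block sizes $(2,1,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\gamma_0=0$, $T=8$, $C={\rm diag}(1,\lambda)$ and $b=(1,\theta)$ with $\theta>0$. Write $t_j=-\beta_jq_j$. Starting from $(u,v)=(1,0)$, the first visit sets $u=0$, so
\[
q_1=b,\qquad q_2=-\beta_1Cb,\qquad q_{j+1}=(I-\beta_jC)q_j\quad(j\ge2).
\]
For the alternating rule, choose the phase in which BB1 is applied to $q_j$ for odd $j$, and set $L=\lambda$. For the long rule set $L=1$. Let $m_j$ be the ratio of the second component of $q_j$ to the first. As in the two-dimensional analysis of \cite{BB}, substituting the BB values gives
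\[
m_{j+1}=-\frac{m_j}{m_{j-1}^2}\quad(j\ \text{even}),\qquad m_{j+1}=-\frac{m_j}{Lm_{j-1}^2}\quad(j\ge3\ \text{odd}).
\]
Hence $m_1,\dots,m_8$ are
\[
\theta,\quad\lambda\theta,\quad-\frac\lambda\theta,\quad\frac1{L\lambda\theta^3},\quad-\frac1{L\lambda^3\theta},\quad\frac{\theta^5}\lambda,\quad-L^2\lambda^5\theta^7,\quad\frac{L\lambda^7}{\theta^3}.
\]
They do not depend on $\beta_1$, and neither does the returned stepsize $\beta_9$. Choosing $\beta_1=\beta_9$ gives a fixed point. Its Jacobian is nilpotent, because the returned line is constant and $\partial\beta_9/\partial\beta_1=0$.

We have $F_1=1$, and for $j\ge2$ the number $F_j$ is a nonzero multiple of $1+\theta m_j$. This is nonzero for $j\ne7$, while for $j=7$ it has a simple zero at $\theta_0=(L^2\lambda^5)^{-1/8}$. Finally, $t_1+\dots+t_7=C^{-1}q_8\ne0$. Apply Lemma~\ref{lem:lift} with a fixed small $\varepsilon$ and $\gamma=(\varepsilon\kappa)^{-1/2}$. For small $\eta$ we have $\gamma_{12}\le2\gamma\|b(\theta_0)\|$, so $\chi\le2\|b(\theta_0)\|\sqrt{\lambda/\varepsilon}$.

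(ii) Take $\gamma_0=1$, $T=2$, $b=\theta(1,1)$, and let $C$ have unit diagonal and off-diagonal entry $2/9$. The two scalar visits form a Gauss-Seidel sweep. Their stepsizes are constant, so the return map is constant at $\varepsilon=0$. From $(u,v)=(1,0)$ we obtain $t_1=-\theta(1,7/9)$ and $F_1=1-16\theta^2/9$, which has a simple zero at $\theta_0=3/4$. There $t_2=\frac7{54}(1,-2/9)$, so $F_2\ne0$, and $b^TC^{-1}b=81/88<1$. Lemma~\ref{lem:lift} applies.
\end{proof}

\subsection{Classification}
We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:class}
For the long or the alternating rule, Algorithm~\ref{alg} converges on every strictly convex quadratic with block sizes $(n_1,\dots,n_p)$, from every input, if and only if
\[
p=1,\qquad\text{or}\qquad p=2\ \text{and}\ \min\{n_1,n_2\}=1,\qquad\text{or}\qquad n_1=\dots=n_p=1 .
\]
Moreover, fix any spectral rule and $p\ge4$. Let $\gamma_*(\kappa)$ be the infimum of the coupling over all problems with $p$ blocks and $\max_i\kappa_i\le\kappa$ on which convergence can fail. For all sufficiently large $\kappa$,
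\[
\frac1{27\kappa}\le\gamma_*(\kappa)\le\frac7\kappa .
\]
\end{theorem}
\begin{proof}
The three listed cases fall under parts (iii), (ii) and (i) of Theorem~\ref{thm:conv}, respectively. Otherwise, either $p=2$ and both sizes are at least $2$, or $p\ge3$ and some size is at least $2$. Extend the corresponding example of Theorem~\ref{thm:two} by uncoupled coordinates started at zero. They remain zero and do not alter the BB values. The two-dimensional block of the $(2,1,1)$ example can be put in any position by starting the cycle at another visit. The bounds on $\gamma_*$ follow from Theorem~\ref{thm:conv}(iii) and from Theorem~\ref{thm:four}, extended in the same way.
\end{proof}

\section{Application to sPALM with backtracking}\label{sec:bt}
In \cite{BPS} a trial stepsize $\alpha$ is reduced until the step $s$ decreases the objective by at least $\delta\|s\|^2/(2\alpha)$, where $\delta\in(0,1)$. On a quadratic this test is equivalent to
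\begin{equation}\label{eq:arm}
\alpha\,s^TA_is\le(2-\delta)\|s\|^2 .
\end{equation}
It excludes the divergent cycles, but it accepts cycles that barely decay. We assume that the safeguard interval $[\alpha_{\min},\alpha_{\max}]$ contains $[1/2,2]$, as it does in the experiments of \cite{BPS}.

\begin{theorem}\label{thm:bt}
Let $0<\delta\le1/4$. There is a nonempty open set of Hessians and inputs, with block sizes $(2,2,2)$ and with the spectrum of $Q$ in $(1/2,2)$, on which sPALM with any spectral rule never backtracks and satisfies
\[
H(z_k)\ge(1-3\delta)^{k+1}H(z_0)\qquad\text{for all }k .
\]
On the same problems, PALM with stepsizes $1/\lambda_{\max}(A_i)$ satisfies $H(z_k)\le(7/8)^kH(z_0)$.
\end{theorem}
\begin{proof}
Use the cycle in the proof of Theorem~\ref{thm:three}, with $\kappa=2-2\delta$ and small $\sigma\ne0$. At $\sigma=0$ we have $c<1/2$, so the spectrum of $Q$ lies in $(1/2,2)$. Near the cycle, all trial stepsizes lie in $(1/2,2)$ and satisfy $\alpha\lambda_{\max}(A_i)<2-\delta$. They are therefore not clipped, and they pass (\ref{eq:arm}).

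Two sweeps of the cycle multiply $H$ by $\mu^6$. By (\ref{eq:mu}), this tends to $(1-2\delta)^3>(1-3\delta)^2$ as $\sigma\to0$. Robustness gives $H(z_k)\ge(1-3\delta)^kH(z_0)$ for even $k$, and monotonicity covers odd $k$.

For PALM, first take $\sigma=0$, so that all stepsizes equal $1$. With $\Delta=z_{k+1}-z_k$ we have $H(z_k)-H(z_{k+1})\ge\|\Delta\|^2/2$. The strictly lower block part of $Q$ has norm at most $\sqrt3\,c$, so (\ref{eq:grad}) gives
\[
H(z_k)\le\|\nabla H(z_k)\|^2\le(1+\sqrt3/2)^2\|\Delta\|^2\le\tfrac72\|\Delta\|^2 .
\]
Thus $H(z_{k+1})\le\frac67H(z_k)$. By continuity, the factor is at most $7/8$ for nearby $Q$.
\end{proof}

\begin{remark}
{\rm For the value $\delta=10^{-4}$ used in \cite{BPS}, reducing $H$ by a factor of ten takes sPALM more than $7000$ sweeps on these problems, and PALM at most $18$. The slowdown is caused by alternation. Without the coupling, Proposition~\ref{prop:iss} would give the R-linear factor $13/14$ for every $\delta$.}
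\end{remark}

\section{Conclusions}\label{sec:concl}
We have determined the block sizes for which spectral stepsizes need no line search on strictly convex quadratics. The critical coupling has order $1/\kappa$ for four or more blocks. For two blocks with a fixed $\kappa_2>1$, Theorems~\ref{thm:conv}(iii) and~\ref{thm:two}(i) show that it has order $\kappa_1^{-1/2}$ for the long and alternating rules. Some globalization is therefore necessary in sPALM, and a very small sufficient decrease parameter can be costly.

Two cases remain open. One is the boundary value $\max_i\kappa_i=2$. The other is that of two or three blocks which may all be ill conditioned, where our results place the critical coupling between the orders $\kappa^{-1}$ and $\kappa^{-1/2}$. Our examples are unconstrained quadratics, and the open sets they provide may be small. They do not indicate how often these cycles occur on DL data.

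\end{document}
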